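# Tight Lower Bounds for Bounded-Depth Matrix Multiplication Plans on Cycles, Cliques and Pyramids

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can matrix multiplication, used as a subroutine, speed up a Boolean conjunctive query $Q$? Abo Khamis, Hu and Suciu showed that a database of size $N$ can be handled in time $\tilde O(N^{\omega\text{-subw}(Q)})$, where $\omega\text{-subw}$ is their $\omega$-submodular width. They analyzed this exponent for cycles, cliques and pyramids.

We prove matching, unconditional lower bounds for all three families in a restricted model of query plans. A plan has a constant number of steps. Each step splits a table, projects a table, or joins two tables by multiplying any collection of their submatrices. All choices are made for free, with full knowledge of the data. Such plans attain the $\omega$-submodular width of every query, up to an arbitrary $\varepsilon>0$. We show that on the three families they can do no better, even when their only task is to certify that there is no answer. In particular, the Alon–Yuster–Zwick exponent for triangles and the Yuster–Zwick exponents for all cycles are optimal in this model.

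We also determine the $\omega$-submodular width of every cycle and every pyramid. For pyramids with an even base and $2<\omega<3$, it is strictly below the previous upper bound.

## 1 Introduction

We study a fixed Boolean conjunctive query

$$Q()\ \text{:-}\ \bigwedge_{e\in\mathcal E}R_e(e),$$

given by a hypergraph $(\mathcal V,\mathcal E)$ with a separate relation for each hyperedge. An *answer* is an assignment to $\mathcal V$ that satisfies every atom, and $N$ is the number of input tuples. We consider three families:

- The **$k$-cycle** has the hyperedges $\{X_i,X_{i+1}\}$ for $i\in\mathbb Z_k$.
- The **$k$-clique** has $k$ variables, and every pair is a hyperedge.
- The **$k$-pyramid** has a *base* hyperedge $\{X_1,\dots,X_k\}$, an *apex* $X_0$, and the hyperedges $\{X_0,X_i\}$ for $1\le i\le k$.

### 1.1 Background

#### 1.1.1 Upper Bounds

Suppose that $n\times n$ matrices can be multiplied at cost $n^\omega$. Alon, Yuster and Zwick [AYZ] detect a triangle in time $O(N^{2\omega/(\omega+1)})$. They enumerate paths through low-degree vertices and multiply matrices on the remaining vertices. Yuster and Zwick [YZ] extended this method to $k$-cycles. Their exponent $c_k$ is defined by a recurrence, recalled in Section 3.3, and was analyzed further in [DVV]. For example, $c_k=\omega(k+1)/(2\omega+k-1)$ when $k$ is odd and $\omega\le 2k/(k-1)$. Algorithms of the same kind exist for cliques [EG, DMVX].

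Abo Khamis, Hu and Suciu [AHS] unified this approach by extending the submodular width [M, ANS]. Their $\omega$-submodular width bounds the exponent of every query. It also gave new algorithms for pyramids.

#### 1.1.2 Lower Bounds

These algorithms make particular choices. They partition tables by degrees, and they form matrices by fixing the values of some variables. One could instead partition by a global property of the data, or search for many overlapping submatrices that are unusually dense.

The known lower bounds do not exclude such improvements. Tight bounds from clique embeddings concern combinatorial algorithms [FKZ1], and the circuit bounds of [FKZ2] do not allow fast matrix multiplication. For general algorithms, the clique hypothesis gives the exponent $2\omega k/(3(k+1))$ for odd cycles [LVW]. For triangles this is $\omega/2$, which is trivial at $\omega=2$.

### 1.2 Our Contributions

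We model a plan by the certificate that it produces on a database with no answer. This certificate, called a *refutation*, is a tree of splits, projections and products, with an empty table at every leaf (Definition 4.2). Splits are arbitrary and free. A product pays only for a collection of submatrix multiplications that covers its join. Throughout, $\omega\in[2,3]$ is a fixed parameter of the cost.

The model reaches the $\omega$-submodular width of every query.

**Theorem 1.1.** *For every query $Q$ and $\varepsilon>0$ there is an $L$ such that every database with no answer has a refutation of depth at most $L$ and cost $O(N^{\omega\text{-subw}(Q)+\varepsilon})$.*

Our main result is a converse for the three families.

**Theorem 1.2.** *Let $Q$ be a $k$-cycle ($k\ge3$), a $k$-clique ($k\ge4$) or a $k$-pyramid ($k\ge3$). Let $w$ be its entry in the last column of Table 1.*

1. *For every $L$ and $\varepsilon>0$, there are arbitrarily large databases with no answer on which every refutation of depth at most $L$ costs at least $N^{w-\varepsilon}$.*
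2. *$\omega\text{-subw}(Q)=w$.*

| Query | $\omega$-subw in [AHS] | Exact width, and lower bound for bounded-depth refutations |
|---|---|---|
| Triangle | $\frac{2\omega}{\omega+1}$ | $c_3=\frac{2\omega}{\omega+1}$ |
| $k$-cycle | $\le c_k$, exact for $k\le4$ | $c_k$ |
| $k$-clique, $k\ge4$ | $\frac{k-(3-\omega)\lfloor k/3\rfloor}{2}$ | $\frac{k-(3-\omega)\lfloor k/3\rfloor}{2}$ |
| $k$-pyramid, $k$ odd | $\le2-\frac{2}{(\omega-1)(k-1)+2}$, exact for $k=3$ | $2-\frac{2}{(\omega-1)(k-1)+2}$ |
| $k$-pyramid, $k\ge4$ even | $\le2-\frac{2}{(\omega-1)(k-1)+2}$ | $2-\min\left\{\frac{2}{(\omega-1)k},\frac{4-\omega}{k+3-\omega}\right\}$ |

*Table 1. Previous bounds on the width, and the values in Theorem 1.2.*

The theorem has the following consequences.

- No other partitioning rule or choice of submatrices improves the exponents of [AYZ] and [YZ] at bounded depth. The cycle lower bound also holds with rectangular multiplication costs (Remark 6.6).
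- For even pyramids and $2<\omega<3$, the algorithm of [AHS] has a smaller exponent than was shown there. At $k=4$ and $\omega=9/4$, the bound drops from $38/23$ to $31/19$.
- On some databases, every bounded-depth refutation for the $k$-pyramid contains a table of size $\tilde\Omega(N^{2-1/\lceil k/2\rceil})$, however its products are computed (Proposition 7.3).

These lower bounds concern refutations whose depth is fixed as $N$ grows. They do not apply to general RAM algorithms. In particular, they do not cover methods that modify the internals of a multiplication algorithm, such as [AV].

### 1.3 Paper Outline

Section 2 illustrates the ideas on the triangle, and Section 3 collects background. Section 4 defines refutations. Section 5 proves Theorem 1.1. Sections 6 and 7 prove Theorem 1.2(1). Sections 8 and 9 discuss related work and open problems. Appendix A gives the upper bounds on the width and deduces Theorem 1.2(2).

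## 2 Overview

Take three layers of $n=m^{2/(\omega+1)}$ vertices, and put $m$ random edges between each pair of layers. There are $n^\omega$ two-edge paths through each layer. Listing these paths and multiplying the full matrices therefore cost the same. To obtain a lower bound, we must answer three questions.

**Q1: Why are submatrices no better?** We show that any three sets of $s$ vertices, one per layer, span $\tilde O(s^3n^{\omega-3}+s^2)$ two-edge paths. This is $\tilde O(s^\omega)$. So every multiplication pays roughly one unit for each path that it covers.

**Q2: Why does splitting not help?** A bounded number of splits colors the tuples with a bounded number of colors. We need one color for each relation such that, for every two relations, a constant fraction of the paths carry the chosen colors. The colors of an actual triangle need not work, because paths that close into triangles are rare. We instead use weak regularity to construct colors for an imaginary triangle. The construction needs only that each relation is a good expander.

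**Q3: How do we remove the answers?** We take the product with a constant-size, triangle-free expander. This destroys all triangles and preserves the two properties above.

Longer cycles admit cheap intermediate tables, and a plan can split these too. We therefore color walks of every length. We then identify one edge of the query across which no affordable multiplication makes progress.

For cliques and pyramids, cheap tables can have many variables. There we answer Q2 and Q3 together, using structural Ramsey theory.

## 3 Preliminaries

### 3.1 The Cost of Matrix Multiplication

Let $\gamma=\omega-2$, and put

$$M(a,b,c)=a+b+c-(3-\omega)\min(a,b,c)=\max\{a+b+\gamma c,\ a+\gamma b+c,\ \gamma a+b+c\}.$$

Cutting an $n_1\times n_2\times n_3$ product into square products gives the cost

$$\operatorname{cost}(n_1,n_2,n_3)=\frac{n_1n_2n_3}{\min(n_1,n_2,n_3)^{3-\omega}}.\tag{1}$$

Thus $\operatorname{cost}(m^a,m^b,m^c)=m^{M(a,b,c)}$. The cost is monotone in each argument, and it is at least the product of any two arguments.

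### 3.2 The $\omega$-Submodular Width

We recall the definition from [AHS]. A *polymatroid* is a monotone submodular function $h:2^{\mathcal V}\to\mathbb R_+$ with $h(\emptyset)=0$. It is *edge-dominated* if $h(e)\le1$ for all $e\in\mathcal E$. We write unions by juxtaposition, and set $h(\mathbf X|\mathbf G)=h(\mathbf{XG})-h(\mathbf G)$.

To *eliminate* a set $\mathbf Y$ of variables, let $\partial$ be the set of hyperedges that meet $\mathbf Y$, and let $U$ be their union. Replace $\partial$ by the single hyperedge $U\setminus\mathbf Y$. The *$h$-cost* of this step is the minimum of $h(U)$ and all quantities

$$h(\mathbf G)+M\big(h(\mathbf X|\mathbf G),h(\mathbf Y|\mathbf G),h(\mathbf Z|\mathbf G)\big).\tag{2}$$

Here $\mathbf X,\mathbf Y,\mathbf Z,\mathbf G$ partition $U$, and $\partial=\mathcal A\cup\mathcal B$ with $(\bigcup\mathcal A)\setminus\mathbf G=\mathbf{XY}$ and $(\bigcup\mathcal B)\setminus\mathbf G=\mathbf{YZ}$.

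The width $\omega\text{-subw}(Q)$ is the least $w$ such that, for every edge-dominated polymatroid $h$, all variables can be eliminated by steps of $h$-cost at most $w$.

### 3.3 The Yuster–Zwick Exponent

Identify the variables of the $k$-cycle with *positions* in $\mathbb Z_k$. The *arc* $[u,v]$ is the path $u,u+1,\dots,v$, which has between $0$ and $k-1$ edges. There are $k^2$ arcs. Positions on an arc are compared in their order along it.

For $d\in[0,1]^k$ put $x_i=1-d_i$. Let $P_{u,u+1}=1$. For longer arcs let

$$P_{u,v}=\min\Big\{P_{u,v-1}+d_{v-1},\ \ P_{u+1,v}+d_{u+1},\ \ \min_{u<r<v}\max\{P_{u,r},P_{r,v},M(x_u,x_r,x_v)\}\Big\}.$$

Following [YZ], define

$$\Phi(d)=\min\Big\{\min_i(1+x_i),\ \min_{u\ne v}\max\{P_{u,v},P_{v,u}\}\Big\},\qquad c_k=\max_d\Phi(d).$$

### 3.4 Concentration

Let $\Sigma$ be a sum of independent variables in $[0,b]$, or the sum of a sample drawn without replacement from a list of numbers in $[0,b]$. The Chernoff–Hoeffding bounds apply in both cases [H]. We use the form

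$$\Pr[\Sigma>2\,\mathbb E\Sigma+tb]\le e^{-t}.\tag{3}$$

If there are at most $m$ terms, we also have $\Pr[|\Sigma-\mathbb E\Sigma|>\eta mb]\le2e^{-2\eta^2m}$.

### 3.5 Structural Ramsey Theory

A relational structure is *irreducible* if every two of its elements occur together in some tuple. A *copy* is an induced substructure isomorphic to a given structure, respecting the order if there is one.

**Theorem 3.1** (Nešetřil and Rödl [NR]). *Let $\mathcal F$ be a family of finite irreducible structures in a finite relational language. Let $\mathcal C$ consist of the finite structures with no copy of a member of $\mathcal F$, equipped with arbitrary linear orders. For all $A,H\in\mathcal C$ and every $q$, there is a $K\in\mathcal C$ with the following property. Whenever the copies of $A$ in $K$ are $q$-colored, some copy of $H$ in $K$ has all its copies of $A$ colored alike.*

## 4 Refutations: Formal Definition

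A *table* $R(S)$ is a finite set of tuples over a *schema* $S\subseteq\mathcal V$.

**Definition 4.1 (Product step).** Given tables $R_1(S_1)$ and $R_2(S_2)$, choose $\mathbf Y\subseteq S_1\cap S_2$ and put

$$\mathbf X=S_1\setminus S_2,\qquad\mathbf Z=S_2\setminus S_1,\qquad\mathbf G=(S_1\cap S_2)\setminus\mathbf Y.$$

The step produces the table $R_3=\pi_{S_3}(R_1\bowtie R_2)$, where $S_3=\mathbf{XZG}$.

A *block* is a set $\{\mathbf g\}\times A\times B\times C$. Here $\mathbf g$ is a tuple over $\mathbf G$, and the *sides* $A,B,C$ are nonempty sets of tuples over $\mathbf X,\mathbf Y,\mathbf Z$, respectively. The block costs $\operatorname{cost}(|A|,|B|,|C|)$. The step costs the least total cost of a family of blocks that covers $R_1\bowtie R_2$.

A block represents the multiplication of a submatrix of $R_1$ by a submatrix of $R_2$. Blocks may overlap, and their number is unrestricted. Singleton blocks give an ordinary join, at a cost equal to its size. Taking one block for each $\mathbf g$ gives the grouped multiplication in (2).

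**Definition 4.2 (Refutation).** A refutation is a finite rooted tree with a set of available tables at each node. At the root these are the input relations. A child inherits the tables of its parent. Each internal node performs one of three steps:

- **Projection.** Its only child receives a projection of an available table.
- **Product.** Its only child receives the result of a product step on two available tables.
- **Split.** An available table is partitioned arbitrarily into two parts, and each of two children receives one part.

Every leaf must have an empty table. The *cost* of the refutation is the total cost of its product steps, and its *depth* is the depth of the tree.

A refutation proves that there is no answer. Indeed, an answer would determine a root-to-leaf path on which it projects into every table. A block contributes at most $|A||C|$ tuples to $R_3$. Hence no table is larger than the maximum of $N$ and the cost.

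**Example 4.3.** The algorithm of [AYZ] splits each of the three relations by the degree of one endpoint. A branch with a low-degree part uses an ordinary join. The remaining branch uses one large block. Each branch ends by joining with the third relation.

## 5 Refutations of $\omega$-Submodular Width Cost

We adapt the uniformization argument of Marx [M]. The repair of violated inequalities follows the Jaguar algorithm of Abo Khamis and Chen [AC].

**Proof of Theorem 1.1.** Let $k=|\mathcal V|$ and $w=\omega\text{-subw}(Q)\ge1$. Let $\delta$ be the reciprocal of a large integer. Put $w'=(1+k^2\delta)w$, and let $c$ be the least multiple of $\delta$ that exceeds $w'$.

Each branch maintains a function $g:2^{\mathcal V}\to\{0,\delta,\dots,c\}$. For each $S$ with $g(S)<c$, it also maintains a table $T_S$ over $S$ with $|T_S|\le N^{g(S)}$. Initially $g$ is $1$ on hyperedges, $0$ on $\emptyset$, and $c$ elsewhere. A branch stops when it has an empty table. Until then it repeats the following round.

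1. If $A\subset S$ and $g(A)>g(S)$, set $T_A=\pi_AT_S$ and $g(A)=g(S)$, and start a new round.
2. For each pair $A\subsetneq S$ with $g(S)<c$, split $T_S$ into a heavy and a light part. A tuple is heavy if its $A$-part occurs in more than $N^{g(S)-g(A)+\delta}$ tuples of $T_S$. The heavy part has fewer than $N^{g(A)-\delta}$ distinct $A$-parts, so it is empty if $g(A)=0$. On a nonempty heavy branch, make its projection the new $T_A$, lower $g(A)$ by $\delta$, and start a new round. On the light branch, make the light part the new $T_S$ and continue.
3. Suppose that $g(S\cup S')>g(S)+g(S')-g(S\cap S')+\delta$ for some $S,S'$. Monotonicity gives $g(S),g(S')<c$. By step 2, the right-hand side bounds $\log_N|T_S\bowtie T_{S'}|$. Make this join the new $T_{S\cup S'}$, lower $g(S\cup S')$ to the right-hand side, and start a new round.

Every restart lowers $\sum_Sg(S)$ by at least $\delta$. So there are $O(2^kc/\delta)$ rounds, and each join costs at most $N^c$.

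When a round ends without a restart, put

$$f(S)=g(S)+\delta\,|S|\,(2k-|S|).$$

The added term grows by at least $\delta$ under strict inclusion. It is submodular, with slack at least $2\delta$ on incomparable sets. Thus $f$ is a polymatroid, and $f/(1+k^2\delta)$ is edge-dominated. If $f(S)\le w'$, then $T_S$ exists, and for $A\subseteq S$ each $A$-tuple has at most $N^{f(S|A)}$ extensions in it.

By the definition of $w$, all variables can be eliminated by steps of $f$-cost at most $w'$. We execute these steps, keeping one table for each current hyperedge and intersecting tables whose hyperedges coincide.

If a step has $f(U)\le w'$, join $T_U$ with the tables of $\partial$, one at a time, and project. Otherwise the step uses (2), and the tables $T_{\mathbf G},T_{\mathbf{XG}},T_{\mathbf{YG}},T_{\mathbf{ZG}}$ all exist. Form $R_1$ by joining $T_{\mathbf G}$, $T_{\mathbf{XG}}$, $T_{\mathbf{YG}}$ and the tables of $\mathcal A$, in that order. Every intermediate table has size at most $N^{f(\mathbf G)+f(\mathbf X|\mathbf G)+f(\mathbf Y|\mathbf G)}\le N^{w'}$. Form $R_2$ in the same way from $\mathbf Z$ and $\mathcal B$. Their product, with at most one block for each tuple of $T_{\mathbf G}$, costs at most $N^{w'}$.

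In both cases, every tuple of the new table extends to a tuple that satisfies all tables of $\partial$. A nonempty final table would therefore yield an answer, so the final table is empty. The depth depends only on $Q$ and $\delta$, and the cost is $O(N^c)$. Finally, $c\to w$ as $\delta\to0$. ∎

## 6 The Lower Bound for Cycles

We first choose the degrees. Suppose that some $d_i>1/2$, so that $\Phi(d)<3/2$. Replace each $d_i$ by $d_i'=\min(d_i,1/2)$. This does not decrease any $x_i$, and an extension through a changed position still costs at least $3/2$. Induction gives $P'_{u,v}\ge\min(P_{u,v},3/2)$, and hence $\Phi(d')\ge\Phi(d)$.

The function $\Phi$ is continuous, and $\Phi(1/3,\dots,1/3)\ge4/3$. We may therefore fix a rational $d\in(0,1/2]^k$ for which

$$\theta:=\Phi(d)>1$$

is as close to $c_k$ as we wish. For every position $i$,

$$\tfrac12\le x_i<1,\qquad1+x_i\ge\theta.\tag{4}$$

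### 6.1 An Edge That Cannot Be Crossed

For $u\ne v$ put $\lambda[u,v]=1+\sum_{u<r<v}d_r$. The recurrence gives $P_{u,v}\le\lambda[u,v]$. Call an arc *short* if it is a single position or has $\lambda<\theta$, and *long* otherwise. Single edges are short, and so are subarcs of short arcs.

**Lemma 6.1.**

1. *Any two short arcs miss a common edge.*
2. *There is an edge $e^*$ such that every short arc $[u,v]$ containing $e^*$ satisfies $M(x_u,x_v,x_r)\ge\theta$ for all positions $r$.*

*Proof.* If two short arcs cover all edges, then $[u,v]$ and $[v,u]$ are both short for some $u\ne v$. This gives $\Phi(d)<\theta$, a contradiction.

For the second part, rotate the cycle so that $x_0$ is smallest. Call a short arc $[u,v]$ with $u\ne v$ *good* if $M(x_u,x_v,x_0)<\theta$. It suffices to find an edge in no good arc. Suppose that the good arcs cover all edges.

A good arc with $0$ in its interior splits at $0$ into two good arcs. Cutting the cycle at $0$ thus gives a cover of the interval from $0$ to $k$ by good intervals. Choose such a cover of least total length. No interval in it contains another.

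Suppose that it contains $[u,v]$ and $[u',v']$ with $u<u'<v<v'$. If $x_{u'}\le x_v$, we can replace $[u,v]$ by the good interval $[u,u']$. Otherwise we can replace $[u',v']$ by the good interval $[v,v']$. Both changes shorten the cover. So its intervals are edge-disjoint, with endpoints $0=u_0<u_1<\dots<u_s=k$ and $s\ge2$.

We have $P_{0,u_1}<\theta$. The third option of the recurrence, with $r=u_{j-1}$, then gives $P_{0,u_j}<\theta$ for $j=2,\dots,s-1$. Also $P_{u_{s-1},0}<\theta$. Hence $\Phi(d)<\theta$, a contradiction. ∎

Let $\Lambda$ be the arc consisting of all edges other than $e^*$.

### 6.2 The Hard Instances

A *layered graph* has vertex sets $V_i$, for $i\in\mathbb Z_k$, and a nonempty biregular bipartite multigraph between each $V_i$ and $V_{i+1}$. Forgetting multiplicities gives a database for the $k$-cycle.

A *walk* $w$ on $[u,v]$ is a sequence of consecutive edges from $V_u$ to $V_v$, or a single vertex if $u=v$. Its vertex at position $r$ is $w_r$. By biregularity, a uniform walk is a Markov chain, and its restriction to any subarc is uniform.

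The graph is *$\eta$-mixing* if, for a uniform edge $(y,z)$ between any two consecutive layers,

$$|\mathbb E[\varphi(y)\psi(z)]-\mathbb E\varphi(y)\,\mathbb E\psi(z)|\le\eta$$

for all $[0,1]$-valued functions $\varphi,\psi$. It is enough to check indicator functions.

Take a large $m$ for which all $m^{x_i}$ and $m^{d_i}$ are integers. The random graph $G_m$ has $|V_i|=m^{x_i}$. Each vertex of $V_i$ has $m^{d_i}$ outgoing ports and $m^{d_i}$ incoming ports. An independent uniform bijection $\sigma_i$ matches the $m$ outgoing ports of $V_i$ to the $m$ incoming ports of $V_{i+1}$. Below, $\lesssim$ and $\gtrsim$ hide constants and powers of $\log m$.

**Lemma 6.2.** *With probability $1-o(1)$, the graph $G_m$ is $o(1)$-mixing, and a uniform walk on any arc satisfies the following bounds. They hold for all $n\ge1$ and all sets $A\subseteq V_u$, $B\subseteq V_r$, $C\subseteq V_v$ of size at most $n$, whose densities in their layers we denote by $\alpha,\beta,\zeta$.*

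1. *For $u<v$ and all $y,z$: $\ \Pr[w_v=z\mid w_u=y]\lesssim m^{-x_v}+m^{x_u-\lambda[u,v]}$.*
2. *For $u<v$: $\ \Pr[w_u\in A,\,w_v\in C]\lesssim\alpha\zeta+n/m$.*
3. *For $u<r<v$ with $[u,v]$ long:*

$$\Pr[w_u\in A,\,w_r\in B,\,w_v\in C]\lesssim\alpha\beta\zeta+n^2m^{-\theta}.\tag{5}$$

*Proof.* The number of edges between two sets is hypergeometric. There are $2^{o(m)}$ pairs of sets, since $x_i<1$. Mixing follows from Section 3.4 and a union bound.

For part 1, we use induction on the length of the arc. Condition on all bijections except $\sigma_{v-1}$. Give each outgoing port of $V_{v-1}$ the probability that the walk from $y$ uses it. These $m$ weights sum to $1$. Each is $\lesssim m^{-1}+m^{x_u-\lambda[u,v]}$, directly if $v=u+1$ and by induction otherwise. The probability of reaching $z$ is the sum of a sample of $m^{d_v}$ weights, so its mean is $m^{-x_v}$. Apply (3) with $t=\Theta(\log m)$.

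For parts 2 and 3, condition on all bijections except $\sigma_u$. Give each incoming port of $y\in V_{u+1}$ a weight equal to $1/m$ times the probability that a walk from $y$ meets the remaining constraints. The probability in question is the total weight of the ports matched to $A$. There are at most $(m+1)^{3n}$ choices of the sets. So (3), with $t=\Theta(n\log m)$, applies to all of them at once.

In part 2, the mean is $\alpha\zeta$ and each weight is at most $1/m$, which gives the bound.

In part 3, the mean is $\alpha\Pr[w_r\in B,w_v\in C]$. By part 2, this is $\lesssim\alpha\beta\zeta+n^2m^{-1-x_u}$. Part 1 for $[u+1,v]$ shows that each weight is $\lesssim n(m^{-1-x_v}+m^{-\lambda[u,v]})$. Now use (4) and $\lambda[u,v]\ge\theta$. ∎

Fix such a graph $G_m$. By part 1 and the Markov property, a uniform walk takes prescribed values with probability

$$\begin{aligned}
&m^{-x_u}&&\text{at one position }u,\\
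&\lesssim m^{-x_u-x_v}+m^{-\lambda[u,v]}\lesssim m^{-1}&&\text{at two positions }u<v,\\
&\lesssim m^{-\theta}&&\text{at three positions }u<r<v\text{ with }[u,v]\text{ long}.
\end{aligned}\tag{6}$$

For the last line, expanding the product gives four exponents: $x_u+x_r+x_v$, $\ x_u+\lambda[r,v]$, $\ \lambda[u,r]+x_v$ and $\lambda[u,v]$. The first three are at least $\theta$ by (4), and the fourth because $[u,v]$ is long.

Next we remove the answers, using random Cayley graphs as in [AR].

**Lemma 6.3.** *For every $\eta>0$ there is an $\eta$-mixing layered graph $K$ with no answer.*

*Proof.* Let every layer be $\mathbb F_2^s$. For each $i$, choose a list $Z_i$ of $s^2$ independent uniform vectors. Join $y\in V_i$ to $y+z\in V_{i+1}$ for each $z\in Z_i$. An answer requires one vector from each list, with sum zero. Such vectors exist with probability at most $s^{2k}2^{-s}$.

With probability at least $1-2k\,2^se^{-\eta^2s^2/2}$, every nontrivial character has average at most $\eta$ in absolute value on every list. Fourier expansion then gives $\eta$-mixing. Take $s$ large. ∎

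Our instance is the product $G_m\times K$, whose vertices and edges are pairs of vertices and pairs of edges. It has no answer and has size $O(m)$. It is $(\eta+o(1))$-mixing, as one sees by making the endpoints independent in one factor at a time. A uniform walk in it is a pair of independent uniform walks. So Lemma 6.2 applies to first coordinates, and the upper bounds in (6) remain valid.

### 6.3 Consistent Colors

A *$q$-coloring* of a layered graph gives, for each arc $J$, a map $\chi_J$ from the walks on $J$ to a set of at most $q$ colors. Given one color $\tau_J$ for each arc $J$, call a walk $w$ on an arc $W$ *typical* if $\chi_J(w|_J)=\tau_J$ for all subarcs $J$ of $W$.

**Lemma 6.4.** *For every $q$ there are $\eta,\kappa>0$, depending only on $q$ and $k$, with the following property. For every $q$-coloring of an $\eta$-mixing layered graph, there are colors $(\tau_J)$ such that, on every arc, at least a $\kappa$ fraction of the walks are typical.*

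*Proof.* We first prove a statement about distributions. For all $q$ and $\xi>0$, if $\eta$ is small enough, there is a random family $(\tau_J)$ such that for every arc $W$:

> (★) The law of $(\tau_J)_{J\subseteq W}$ is within total variation distance $\xi$ of the law of $(\chi_J(w|_J))_{J\subseteq W}$, where $w$ is a uniform walk on $W$.

We use induction on $\ell$, for colorings that are constant on every arc with more than $\ell$ edges.

For $\ell=0$, choose the $\tau_i$ independently, each as the color of a uniform vertex of $V_i$. Apply the mixing property to the last edge of $W$, then to the preceding edge, and so on. The probabilities of any color pattern under the two laws differ by at most $k\eta$. This suffices for small $\eta$.

Let $\ell\ge1$, and put $\delta=\xi/(2kq^{k^2})$. For each arc $J=[u,v]$ with $\ell$ edges, write $J^-=[u,v-1]$ and $J^+=[u+1,v]$. We construct a partition $a_J$ of the walks on $J^-$ and a partition $b_J$ of the walks on $J^+$. Let $p_J(\cdot\mid a_J,b_J)$ be the conditional law of $\chi_J$ given the two classes. We require that

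$$\Big|\mathbb E\Big[\big(\mathbf 1\{\chi_J=t\}-p_J(t\mid a_J,b_J)\big)\,\varphi(w|_{J^-})\,\psi(w|_{J^+})\Big]\Big|\le\delta\tag{7}$$

for every color $t$ and all $[0,1]$-valued $\varphi,\psi$.

The partitions come from the energy increment argument of Frieze and Kannan [FK]. Start with trivial partitions. If (7) fails, it fails for two indicator functions, and we refine the partitions by these. By Cauchy–Schwarz, the quantity $\sum_t\mathbb E[p_J(t\mid a_J,b_J)^2]$ grows by more than $\delta^2$. It never exceeds $1$. So the process stops with at most $2^{1/\delta^2}$ classes in each partition.

Now replace each color on an $\ell$-edge arc $J$ by an independent sample from $p_J(\cdot\mid a_J,b_J)$. We bound the effect on an arc $W$, one replacement at a time. The probability of a color pattern is the expectation of a product of $[0,1]$-valued factors, one for each subarc with at most $\ell$ edges.

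Consider the factor of $J=[u,v]$. Every other such subarc ends before $v$ or starts after $u$. Given $w|_J$, the parts of the walk before and after $J$ are independent, and their laws depend only on $w_u$ and $w_v$, respectively. The product of the other factors therefore has a conditional expectation of the form $\varphi(w|_{J^-})\psi(w|_{J^+})$. By (7), the replacement changes the probability by at most $\delta$. There are at most $k$ replacements and $q^{k^2}$ patterns, so the law changes by at most $\xi/2$.

Apply the induction hypothesis, with error $\xi/2$, to the following coloring. It records the original colors of arcs with fewer than $\ell$ edges, together with all classes $a_J,b_J$. Its number of colors is bounded in terms of $q,k,\xi$. Given the resulting random family, sample each remaining $\tau_J$ from $p_J$, arbitrarily where $p_J$ is undefined. Applying the same random map to two laws cannot increase their distance. This proves (★).

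Finally, take $\xi=1/(4k^2)$ and $\kappa=\xi q^{-k^2}$. On each arc, the patterns taken by less than a $\kappa$ fraction of the walks have total probability at most $\xi$. By (★), the family $\tau$ shows such a pattern with probability at most $2\xi$. A union bound over the $k^2$ arcs completes the proof. ∎

### 6.4 Proof of Theorem 1.2(1) for Cycles

Fix $L$ and $0<\varepsilon<\theta-1$. A refutation of depth at most $L$ has at most $s=k+2^{L+1}$ tables. Take $\eta,\kappa$ from Lemma 6.4 for $q=4^s$. Choose $K$ so that $G_m\times K$ is $\eta$-mixing for large $m$.

Suppose that $m$ is large and that this database has a refutation of depth at most $L$ and cost at most $m^{\theta-\varepsilon}$. Then every table has at most $m^{\theta-\varepsilon}$ tuples. We will find a root-to-leaf path with no empty table.

**The coloring.** Color a walk $w$ on $J$ by the set of tables $R(S)$ such that $S$ lies in $J$ and $w|_S\in R$. The color of a vertex $z\in V_r$ also records, for each table $R(S)$, whether

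$$\Pr[w|_S\in R\mid w_r=z]\ge\kappa/2\qquad\text{for a uniform walk }w\text{ on }\Lambda.\tag{8}$$

This is a $q$-coloring. Fix colors $(\tau_J)$ from Lemma 6.4.

**Live tables.** By Lemma 6.1(1), if two short arcs share a position, then their intersection and their union are arcs. So if a nonempty set $S$ lies in a short arc, it lies in a smallest one, whose endpoints belong to $S$. Call this arc the *home* of $S$. If $S$ lies in no short arc, its home is $\Lambda$. An arc *fits* $S$ if it has the home of $S$ as a subarc. Every arc fits $\emptyset$.

Call $R(S)$ *live* if it is listed in $\tau_J$, where $J$ is the home of $S$. A table with empty schema is live if it is nonempty. The definitions give the following test:

> If $W$ fits $S$ and $w$ is a typical walk on $W$, then $R(S)$ is live if and only if $w|_S\in R$.

In particular, a live table contains the projections of a $\kappa$ fraction of the walks on its home, so it is nonempty. By (6), it has $\gtrsim m^{x_u}$ tuples for each $u\in S$, and $\gtrsim m$ tuples if $|S|\ge2$.

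Suppose that $R(S)$ is live and $S$ lies in no short arc. The first and last positions $u,v$ of $S$ on $\Lambda$ span a long arc. If $|S|\ge3$, then (6) gives $|R|\gtrsim m^\theta$, which is too large. So $S=\{u,v\}$, and we call $S$ a *far pair*. The second line of (6) now forces $x_u+x_v<\theta\le\lambda[u,v]$. For a uniform walk on $\Lambda$, it follows that:

> (†) Given the vertex at one position of a far pair, the first coordinate at the other position $i$ takes each value with probability $\lesssim m^{-x_i}$.

The input relations are live. By the test, at least one part of a split of a live table is live. If a nonempty set lies in a short arc or has two elements, its home fits all its subsets. So projections of live tables are live. It remains to treat products.

**Claim 6.5.** *If a product step has live operands $R_1(S_1)$ and $R_2(S_2)$, then its result $R_3(S_3)$ is live.*

*Proof.* It suffices to find one arc that fits $S_1$, $S_2$ and $S_3$. A typical walk on that arc projects into both operands, and hence into $R_3$.

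Such an arc exists if $S_1\cup S_2$ lies in a short arc or has at most two elements. Assume otherwise. Then $S_1\cup S_2$ is not the schema of a live table, so $\mathbf X$ and $\mathbf Z$ are nonempty. If $S_1$ and $S_2$ were disjoint, we would have $|R_3|=|R_1||R_2|\gtrsim m^{1+x_i}$ for some $i$, which is too large by (4). So they intersect. We distinguish two cases.

*Case 1: both homes are short.* Their union is an arc $W=[u,v]$, and it is long because it contains $S_1\cup S_2$. Its endpoints belong to $S_1\cup S_2$, and neither home contains both. By symmetry, assume $u\in\mathbf X$ and $v\in\mathbf Z$.

A uniform walk on $W$ projects into $R_1\bowtie R_2$ with probability at least $\kappa$. If $|S_3|\ge3$, then (6) gives $|R_3|\gtrsim m^\theta$, which is too large. Hence $\mathbf X=\{u\}$, $\mathbf Z=\{v\}$ and $\mathbf G=\emptyset$. Choose $r\in\mathbf Y$. The first coordinates at $u,r,v$ satisfy (5).

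*Case 2: one schema is a far pair.* Say $S_1=\{u,r\}$ and $S_1\cap S_2=\{r\}$. Draw the values on $S_2$ from a uniform walk on its home. Then draw the value at $u$ from a fresh uniform walk on $\Lambda$, conditioned to have the same vertex at $r$.

At least a $\kappa$ fraction of the walks on $\Lambda$ project into $R_1$ and have color $\tau_r$ at $r$. So $\tau_r$ must record that (8) holds for $R_1$. Our random tuple therefore lies in $R_1\bowtie R_2$ with probability at least $\kappa^2/2$.

If $|S_3|\ge3$, then (†) and (6) show that each tuple over $S_3$ has probability $\lesssim m^{-x_u-1}\le m^{-\theta}$. Again $R_3$ would be too large. Hence $\mathbf X=\{u\}$, $\mathbf Y=\{r\}$, $\mathbf Z=\{v\}$ for some $v$, and $\mathbf G=\emptyset$. By (†) and Lemma 6.2(2), the first coordinates lie in $A\times B\times C$ with probability $\lesssim\alpha(\beta\zeta+n/m)$. Since $\alpha\le nm^{-x_u}$, they satisfy (5) in this case too.

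*The cost of the step.* In both cases, the blocks cover a set of probability at least $\kappa^2/2$, under a distribution that satisfies (5). Project a block to its first coordinates at $u,r,v$. This gives a box $A\times B\times C$ whose cost is no larger. Let $\nu$ be its volume and $n$ its smallest side.

Cut the box into at most $4\nu/n^3$ boxes with sides at most $n$, and sum (5). Since $n\le m^{\min(x_u,x_r,x_v)}$, the block has probability

$$\lesssim\nu\,m^{-x_u-x_r-x_v}+\frac\nu n\,m^{-\theta}\ \le\ \operatorname{cost}(|A|,|B|,|C|)\,\big(m^{-M(x_u,x_r,x_v)}+m^{-\theta}\big).\tag{9}$$

The blocks cost at most $m^{\theta-\varepsilon}$ in total. Therefore $M(x_u,x_r,x_v)<\theta$.

By Lemma 6.1(2), no short arc with both endpoints in $\{u,r,v\}$ contains $e^*$. So $\Lambda$ fits every pair of these positions, including $S_3=\{u,v\}$. In Case 2, $S_1$ and $S_2$ are such pairs as well. In Case 1, the arcs $[u,r]$ and $[r,v]$ are short, so $W$ avoids $e^*$, and $\Lambda$ contains both homes. Thus $\Lambda$ fits all three schemas. ∎

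Starting at the root, we can now always move to a child at which every available table is live. We reach a leaf with no empty table, a contradiction. Since $N=O(m)$ and $\theta$ can be arbitrarily close to $c_k$, this proves Theorem 1.2(1) for cycles. ∎

**Remark 6.6 (Rectangular multiplication).** The proof uses only that $M$ is symmetric, monotone and positively homogeneous, with $M(a,b,c)\ge a+b$ and $M(a+s,b,c)\le M(a,b,c)+s$ for $s\ge0$. The last two properties give the second inequality in (9). The true exponent of rectangular matrix multiplication has all these properties. The lower bound therefore holds when that exponent replaces $M$ both in the block cost and in the definition of $c_k$.

## 7 The Lower Bounds for Cliques and Pyramids

### 7.1 From Many Answers to No Answer

The product $D\times K$ of two databases has pairs as values. A tuple belongs to one of its relations if its two coordinate tuples belong to the corresponding relations of $D$ and $K$. The next lemma shows that refuting a suitable product requires covering many answers of $D$.

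**Lemma 7.1.** *Suppose that every two variables of $Q$ share an atom, and that no atom contains all variables. For every $L$ there are a database $K$ with no answer and a constant $\kappa>0$ with the following property. Let $D$ be any database with an answer. Then every refutation of $D\times K$ of depth at most $L$ has a product step such that*

1. *$S_1\cup S_2=\mathcal V$, and*
2. *the first coordinates of $R_1\bowtie R_2$ include at least a $\kappa$ fraction of the answers of $D$.*

*Proof.* We start with a standard parity instance $H$; compare [ABD]. Choose bits $b_v$, for $v\in\mathcal V$, with odd sum. The values of $v$ are the vectors $z_v\in\mathbb F_2^{\mathcal V\setminus\{v\}}$ with coordinate sum $b_v$. Let $H_S$ consist of the tuples $(z_v)_{v\in S}$ such that $z_u[v]=z_v[u]$ for all distinct $u,v\in S$. The relation of an atom $e$ is $H_e$.

An answer would lie in $H_{\mathcal V}$, which is empty by parity. On the other hand,

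$$H_S\ne\emptyset\quad\text{and}\quad\pi_{S'}H_S=H_{S'}\qquad\text{whenever }S'\subseteq S\subsetneq\mathcal V.\tag{10}$$

Indeed, each added variable can correct its parity in a coordinate outside $S$.

View $H$ as an ordered structure. Different variables have disjoint sets of values, a unary predicate names the variable of each value, and values are ordered by variable first. All tuples of $H_S$ induce the same ordered structure $A_S$.

Let $\mathcal F$ consist of the structures on $|\mathcal V|$ elements in which some bijective assignment satisfies $Q$. They are irreducible, and $H$ contains none of them. A refutation of depth at most $L$ has at most $s=|\mathcal E|+2^{L+1}$ tables. Put $q=2^s$.

Apply Theorem 3.1 once for each nonempty $S\subsetneq\mathcal V$, each time to the structure obtained so far. We get an $\mathcal F$-free structure $K$ with the following property. For any $q$-colorings of the copies of the $A_S$, one copy of $H$ is monochromatic for every $S$. Regard $K$ as a database whose relation for $e$ consists of the copies of $A_e$. It has no answer.

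Now take a refutation of $D\times K$ and an answer $t$ of $D$. Color each copy $z$ of $A_S$ by the set of tables over $S$ that contain $(t|_S,z)$. Choose a monochromatic copy $H^t$ of $H$. There are at most $q^{2^{|\mathcal V|}}$ possible lists of its colors. So some set $\Omega$, containing at least a fraction $\kappa=q^{-2^{|\mathcal V|}}$ of the answers, yields the same list.

For $S\subsetneq\mathcal V$, call a table $R(S)$ *live* if it contains $(t|_S,z)$ for all $t\in\Omega$ and $z\in H^t_S$. By the choice of colors, a table that contains one of these tuples contains them all. Live tables are nonempty, the input relations are live, and a split of a live table has a live part. By (10), projections preserve liveness, and so do products with $S_1\cup S_2\ne\mathcal V$.

Following live tables from the root, we must therefore reach a product step with live operands and $S_1\cup S_2=\mathcal V$. For $t\in\Omega$, choose a tuple of $H^t_{S_1\cap S_2}$. By (10), it extends to $S_1$ and, separately, to $S_2$. Together these extensions give a tuple of $R_1\bowtie R_2$ with first coordinate $t$. ∎

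The first coordinates of a block form a block of no larger cost. It is therefore enough to bound the number of answers of $D$ in a single block, for every partition $\mathcal V=\mathbf{XYZG}$.

### 7.2 Proof of Theorem 1.2(1) for Cliques

Let every relation of $D$ be $[n]\times[n]$. Then $D\times K$ has size $\Theta(n^2)$, and $D$ has $n^k$ answers. Some side of each block involves at most $\lfloor k/3\rfloor$ variables. By (1), the volume of the block is at most its cost times $n^{(3-\omega)\lfloor k/3\rfloor}$. Covering $\kappa n^k$ answers thus costs $\Omega(n^{k-(3-\omega)\lfloor k/3\rfloor})$. ∎

### 7.3 Proof of Theorem 1.2(1) for Pyramids

Let $j=\lfloor k/2\rfloor$. The value in Table 1 is $2-a$, where

$$a=\frac1{(\omega-1)j+1}\quad(k\text{ odd}),\qquad a=\min\Big\{\frac1{(\omega-1)j},\ \frac{4-\omega}{k+3-\omega}\Big\}\quad(k\text{ even}).\tag{11}$$

The first two of these three expressions satisfy $ka-1=(3-\omega)ja$. The third satisfies $ka-1=(3-\omega)(1-a)$. With $\rho=\min(ja,1-a)$, we therefore have

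$$ka-1\ge(3-\omega)\rho,\qquad a\le1/\lceil k/2\rceil.\tag{12}$$

Choose a large $m$ for which $m^a$ is an integer. In the database $D$, each base variable has $m^a$ values, and the apex has $\lceil m^{1-a}\rceil$ values. The binary relations are complete. The base relation $E$ contains each tuple independently with probability $p=m^{1-ka}$. With high probability, $D$ has size $\Theta(m)$ and $\Theta(m^{2-a})$ answers.

**Lemma 7.2.** *With high probability, every block over $\mathcal V$ contains at most $O(\log m)$ times its cost in answers of $D$.*

*Proof.* Partition the base variables into three sets. Take a tuple $t$ over the first set, and nonempty sets $B,C$ of tuples over the other two. For given sizes there are $m^{O(|B|+|C|)}$ choices. By (3), with high probability every choice satisfies

$$|E\cap(\{t\}\times B\times C)|\le2p|B||C|+O\big((|B|+|C|)\log m\big).$$

Consider a block, restricted to the values of $D$. Name its sides $A,B,C$ so that neither $B$ nor $C$ involves the apex. Fixing an element of $A$ leaves a set of the form above, with a fixed apex. So the block contains at most

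$$2p|A||B||C|+O\big((|A||B|+|A||C|)\log m\big)$$

answers. The second term is $O(\log m)$ times the cost. By (1) and (12), the first term is $O(1)$ times the cost, provided that the smallest side has size $O(m^\rho)$.

One of $B,C$ involves at most $j$ variables, so its size is at most $m^{ja}$. If $B$ and $C$ together involve all base variables, then $|A|=O(m^{1-a})$. Otherwise one of them involves at most $\lceil k/2\rceil-1$ variables, and its size is at most $m^{1-a}$ by (12). This gives the required bound on the smallest side. ∎

By Lemmas 7.1 and 7.2, every refutation of $D\times K$ of depth at most $L$ costs $\Omega(m^{2-a}/\log m)$. This completes the proof of Theorem 1.2(1). ∎

The same construction bounds the size of the tables, regardless of how products are charged.

**Proposition 7.3.** *For every $k\ge3$ and $L$, there are arbitrarily large databases for the $k$-pyramid, with no answer, on which every refutation of depth at most $L$ has a table of size $\Omega(N^{2-1/\lceil k/2\rceil}/\log N)$.*

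*Proof.* Construct $D$ with $a=1/\lceil k/2\rceil$. A tuple over $\lceil k/2\rceil$ base variables has one extension in $E$ in expectation. By (3), with high probability every such tuple has $O(\log m)$ extensions.

Consider the step given by Lemma 7.1. Two of $S_1,S_2,S_3$ contain the apex, and any two of them cover $\mathcal V$. So one of them contains the apex and at least $\lceil k/2\rceil$ base variables. The first coordinates of its table include the projections of $\Omega(m^{2-a})$ answers, and each tuple accounts for $O(\log m)$ of them. ∎

For odd $k$, this exponent equals the width at $\omega=2$.

## 8 Related Work

The closest work is [AHS], which introduced the width and proved the bounds in the middle column of Table 1. Its lower bounds exhibit polymatroids, and so concern the value of the width. Theorem 1.2(1) exhibits databases, and applies to partitions and submatrices that the definition of the width does not consider.

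Fan, Koutris and Zhao prove conditional lower bounds through clique embeddings [FKZ1], and unconditional lower bounds for semiring circuits [FKZ2]. A circuit for the provenance polynomial of a fixed database is trivial when there is no answer. Refutations remain expensive in that case. Bringmann and Gorbachev [BG] separate several partitioning frameworks that do not use matrix multiplication. Sheffield, Vassilevska Williams and Xi [SVX] study the limits of black-box reductions for all-pairs triangle problems, in a different model.

Atserias, Kolaitis and Vardi [AKV] treated joins and projections as a proof system for constraint satisfaction. We add arbitrary splits and a cost for matrix products. The use of random graphs against adversarial colorings goes back to Ajtai and Fagin [AF]. Random partite instances also underlie the $\mathrm{AC}^0$ lower bounds of Li, Razborov and Rossman [LRR].

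Alman and Vassilevska Williams [AV] compute selected entries of a thin matrix product in less time than it takes to write down the whole product. A block in our model always pays for its whole output, so their technique lies outside the model.

## 9 Conclusion

For cycles, cliques and pyramids, the $\omega$-submodular width is exactly the exponent of bounded-depth refutations. A smaller exponent for these queries requires either a number of steps that grows with the data, or an operation outside Definition 4.2.

We leave two problems open. The first is to allow growing depth. Splits must then be charged, since free splits into single tuples refute any database that has no answer. The second is to allow products in which rows and columns are combined linearly before the multiplication, as happens when a matrix is compressed by hashing.

## Appendix A: Upper Bounds on the Width

We show that $\omega\text{-subw}(Q)\le w$ for each value $w$ in the last column of Table 1. For cliques, this is proved in [AHS, Section 5]. The arguments for cycles and odd pyramids also follow [AHS], and we include them for completeness. The bound for even pyramids is new. Fix an edge-dominated polymatroid $h$.

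### A.1 Cycles

Put $x_i=h(X_i)$ and $d_i=1-x_i$, so that $h(X_{i\pm1}|X_i)\le d_i$. We claim that $h(X_uX_v)\le P_{u,v}$, and that the interior of $[u,v]$ can be eliminated by steps of cost at most $P_{u,v}$. We use induction on the length of the arc.

If the first option attains $P_{u,v}$, eliminate $X_{v-1}$ last. This costs at most $h(X_uX_{v-1}X_v)\le P_{u,v-1}+d_{v-1}$, which also bounds $h(X_uX_v)$. The second option is symmetric. For the third, eliminate $X_r$ last, using (2) with $\mathbf G=\emptyset$. This costs at most $M(x_u,x_r,x_v)$, and $h(X_uX_v)\le x_u+x_v\le M(x_u,x_r,x_v)$.

Applying the claim to $[u,v]$ and $[v,u]$ gives an elimination of cost at most $\max\{P_{u,v},P_{v,u}\}$. Alternatively, eliminate $X_{i+1},X_{i+2},\dots$ in order. Each step then costs at most $h(X_iX_rX_{r+1})\le1+x_i$ for some $r$. So some order has cost at most $\Phi(d)\le c_k$.

### A.2 Pyramids

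Let $j=\lfloor k/2\rfloor$, and take $a$ from (11). We eliminate the apex first. All later steps lie inside the base and cost at most $1$.

If $h(\mathcal V)\le2-a$, we are done. Otherwise $h(X_0|X_1\cdots X_k)>1-a$. By submodularity, $h(X_0|A)>1-a$ for every set $A$ of base variables. In particular, $h(X_i)<a$ for all $i\ge1$.

**Odd $k$.** Take $\mathbf G=\{X_k\}$, and divide the other base variables into two halves. With $s=h(X_k)\le a$, the cost is at most $s+M(ja,1-s,ja)$. This is nondecreasing in $s$. Since $ja\le1-a$, its value at $s=a$ is $1+(\omega-1)ja=2-a$.

**Even $k\ge4$.** Take $\mathbf G=\emptyset$, and divide the base into two halves. Put $b=1-h(X_0)$, so that $h(X_i|X_0)\le b$. Each half $A$ satisfies $h(A)\le ja$. It also satisfies

$$h(A)=h(AX_0)-h(X_0|A)\le1+(j-1)b-(1-a)=a+(j-1)b.$$

With $s=\min(a,b)$, the cost is therefore at most

$$M\big(a+(j-1)s,\ 1-s,\ a+(j-1)s\big).$$

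Since $j\ge2$, each of the three linear forms in this maximum is nondecreasing in $s$. At $s=a$, the value is

$$\max\{1-a+(\omega-1)ja,\ \ ka+(\omega-2)(1-a)\}.$$

By (11), both terms are at most $2-a$.

For $2<\omega<3$, both entries of the minimum in (11) exceed the value $2/((\omega-1)(k-1)+2)$ from [AHS]. For the first entry, this is equivalent to $\omega<3$. For the second, it follows from

$$(4-\omega)\big((\omega-1)(k-1)+2\big)-2(k+3-\omega)=(k-1)(\omega-2)(3-\omega)>0.$$

### A.3 Proof of Theorem 1.2(2)

We have shown that $\omega\text{-subw}(Q)\le w$. If the inequality were strict, Theorem 1.1 would give refutations of bounded depth and cost $O(N^{w-2\varepsilon})$ for some $\varepsilon>0$. This contradicts Theorem 1.2(1). ∎
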